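# The Limits of a Training Log: Risk, Rounds, and Exact Replay in Smooth Convex Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner trains on $n$ users through $N$ gradient queries and may keep every answer. Up to $k$ users then ask to be forgotten, and the learner may query the others for $R$ more adaptive rounds. How much does its log save? We study convex, 1-Lipschitz, 1-smooth losses on the unit ball, with $k\le n/2$, $N\ge n^3$, and $R<N$. Unlearning is $(\varepsilon,\delta)$-certified, with $\varepsilon\le\log N$ and $\delta\le1/4$. In dimension $d\ge C(R+1)^3n\log N/k$, the minimax excess population risk is, up to universal constants,
$$\frac1{\sqrt n}+\min\left\{\sqrt{\frac{k}{n\log N}},\ \frac1{(R+1)^2}\right\}.$$
The first branch trains on random subsets and makes no fresh query. The second discards the log and retrains. In this regime, no combination of stored and fresh feedback improves on the better of the two. When $R=0$, we determine the risk within a factor $O(\sqrt{\log N})$ for every $d\ge C\log N$. Both upper bounds for $R=0$ come with exact replay of cumulative deletions. The lower bound hides two nearly identical chains in one convex loss, so that the deleted users decide which chain training finds.

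## 1 Introduction

A server sends models to its users and records the gradients they return. Later, some users withdraw. Their answers can be removed, but the remaining answers were collected at models those users helped to choose. A run without them would have asked different questions. How often must the server go back and ask?

Anonymous (2026) isolates this difficulty in semi-bandits. That paper builds a learner whose retained feedback suffices to replay one erasure exactly. Its main learner explores from a fixed distribution, so an erased reward affects data collection only through the stopping time. In gradient training, every query can depend on every earlier answer. We study this fully adaptive case for smooth convex losses, with many deletions and a budget of fresh rounds.

Could the server prepare in advance? It may train many models, probe around each one, estimate curvature, and store everything. Convexity seems to favor such preparation. Deleting a few users barely changes the objective, so the server already holds a nearly optimal model for the retained data.

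In high dimension, this advantage saves no rounds beyond what training on random subsets already saves. Theorem 1 gives matching bounds in the regime stated in the abstract. In particular, take a polynomial training budget, dimension at least $Cn^{7/4}$, and a sufficiently large multiple of $\log n$ deletions. Keeping the optimal risk $O(1/\sqrt n)$ then requires $\Omega(n^{1/4})$ fresh rounds, even with polynomially many queries per round. Accelerated retraining needs only $O(n^{1/4})$ rounds (Corollary 1).

What can the log do alone? In lower dimension, noise becomes useful. We modify noisy gradient descent so that the output density for a smaller set of users, suitably scaled, lies below the density for a larger set. A deletion then only has to keep or discard each stored run. Theorem 3 uses this *deletion envelope* to replay any fixed sequence of up to $k$ deletions exactly. For $d\ge C\log N$, the better of this learner and random subsets is optimal within $O(\sqrt{\log N})$ among certified procedures that make no fresh query.

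## 2 Related Work

**Retained feedback and exact unlearning.** Ullah et al. (2021) obtain exact unlearning by coupling noisy training runs and retraining when the coupling fails. Nguyen-Tang and Arora (2026) use this approach in reinforcement learning, with an environment oracle for the retraining step. Anonymous (2026) avoids the oracle for one semi-bandit erasure. We take from that paper the retained-log contract and the practice of comparing all completions of the missing data. Our subset learner is a randomized, overlapping form of sharding (Bourtoule et al., 2021), in the spirit of superimposed codes (Kautz and Singleton, 1964).

**Certified unlearning and its cost.** Certified removal (Ginart et al., 2019; Guo et al., 2020) can be achieved by fresh gradient steps followed by noise (Neel et al., 2021). Sekhari et al. (2021) use a stored Hessian to outperform private training when Hessians are Lipschitz. Three lower bounds are closest to ours:

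- Huang and Canonne (2023) determine deletion capacity when no side information is stored.
- Van Waerebeke et al. (2025) bound the stochastic gradient steps of unlearners that start from the trained minimizer alone.
- Regehr et al. (2026) nearly determine the statistical cost for smooth strongly convex losses when the data remain fully accessible.

Our lower bound allows the training algorithm to be designed for unlearning and to store anything it can compute from its queries. To our knowledge, no earlier round lower bound for convex unlearning allows this.

**Chains, smoothing, and private optimization.** Our construction starts from Nesterov's chain (2004). Random directions hide links from parallel queries (Nemirovski, 1994), and flat regions keep small correlations from revealing them (Woodworth and Srebro, 2016). Local smoothing of hard functions follows Guzmán and Nemirovski (2015). Repeated records, padding, and correlation tests come from privacy lower bounds (Bassily et al., 2014; Bun et al., 2014). An ordinary chain gives no bound here, because training has time to find all its links. The new ingredient is a second chain that stays hidden after the first is known.

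## 3 Setting and Guarantees

**Learning from queried losses.** Let $W$ be the closed unit ball of $\mathbb R^d$. A *loss* is a convex differentiable function $f:\mathbb R^d\to\mathbb R$ whose gradient is 1-Lipschitz and has norm at most one on $W$. A *table* $X=(f_1,\dots,f_n)$ assigns one loss to each user. A query $(i,w)$, with $w\in\mathbb R^d$, returns $f_i(w)$ and $\nabla f_i(w)$. Our lower bounds also allow the answer to include the germ of $f_i$ at $w$, and hence every derivative that exists there.

**What the unlearner receives.** Training makes at most $N$ adaptive queries. A request $D\subseteq[n]$ with $|D|\le k$ then arrives. The unlearner receives $D$, the whole training log, the training randomness, and the deleted losses in full. It may use $R$ fresh rounds, each consisting of at most $N$ simultaneous queries. It outputs $\hat w(X,D)\in W$. Memory and computation are unrestricted.

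**Certification.** A procedure is $(\varepsilon,\delta)$-*certified* if
$$\Pr\{\hat w(X,D)\in E\}\le e^\varepsilon\Pr\{\hat w(X',D)\in E\}+\delta \tag{1}$$
for all requests $D$, events $E$, and tables $X,X'$ that agree outside $D$. We call such tables *completions* of the same retained data. Two-sided $(\varepsilon,\delta)$-closeness to any reference run on the retained data implies (1) with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$.

**Risk.** For a distribution $P$ over losses, write $F_P=\mathbb E_{f\sim P}f$. The minimax risk is
$$\mathcal E=\inf_{\text{certified procedures}}\ \sup_{P,\ |D|\le k}\ \mathbb E_{X\sim P^n}\Big[F_P(\hat w(X,D))-\min_WF_P\Big].$$
Accuracy is thus required for requests fixed independently of the table. We write $\mathcal E_\lambda$ when both certification and accuracy are required only for $\lambda$-strongly convex losses.

**Exact replay.** Our log-only learners meet a stronger contract. A learner is specified for each roster $Y\subseteq[n]$ with $|Y|\ge n-k$. It knows $n$, $k$, and $Y$, and queries only users in $Y$. Its final state $S_Y$ contains its model, all its queries and answers, and any auxiliary values it keeps.

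*Exact replay* is a deterministic map that takes $S_Y$, with user $i$'s answers removed, to a state with the law of $S_{Y\setminus\{i\}}$. This must hold for every table. Applying the map repeatedly handles any fixed sequence of at most $k$ deletions. It gives (1) with $\varepsilon=\delta=R=0$.

**Standing assumptions.** Throughout,
$$1\le k\le n/2,\qquad N\ge n^3,\qquad 0\le R<N,\qquad 0\le\varepsilon\le\log N,\qquad 0\le\delta\le\tfrac14. \tag{2}$$
We write $M=R+1$ and $L=\log N$. The letters $c,C$ denote positive universal constants.

## 4 The Cost of Limited Fresh Feedback

Define
$$\alpha=\min\left\{\frac{k\sqrt d}{nLM^{3/2}},\ \sqrt{\frac{k}{nL}}\right\}. \tag{3}$$

**Theorem 1 (Risk with a log and $R$ fresh rounds).** *Assume (2) and $d\ge CM^3L$. Then*
$$c\left(\frac1{\sqrt n}+\min\Big\{\alpha,\frac1{M^2}\Big\}\right)\le\mathcal E\le C\Bigg(\frac1{\sqrt n}+\min\Bigg\{\underbrace{\frac{k\sqrt d}{n\sqrt L}}_{\text{noise}},\ \underbrace{\sqrt{\frac{k}{nL}}}_{\text{subsets}},\ \underbrace{\frac1{M^2}}_{\text{retraining}}\Bigg\}\Bigg).$$
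*The upper bound is attained with $\varepsilon=\delta=0$. For $R=0$, the two bounds differ by a factor $O(\sqrt L)$. If $d\ge CM^3nL/k$, they match:*
$$\mathcal E=\Theta\left(\frac1{\sqrt n}+\min\left\{\sqrt{\frac{k}{n\log N}},\ \frac1{(R+1)^2}\right\}\right). \tag{4}$$

**Where the three branches come from.** Among about $N/n$ random subsets of density of order $L/k$, one is likely to avoid the request. A model trained on that subset has nothing to forget. Noise can instead cover the influence of $k$ users, at a cost that grows with $\sqrt d$. Accelerated retraining gives the last branch. In (4), the log and the fresh rounds appear in separate branches, so neither strengthens the other.

**Corollary 1 (Optimal risk needs the rounds of retraining).** *For each $K\ge1$ there are $c_K,C_K>0$ with the following property. Assume (2), $k\ge C_K\log N$, and $d\ge Cn^{7/4}$. Every certified procedure with risk at most $K/\sqrt n$ has $R+1\ge c_Kn^{1/4}$. Retraining attains risk $O(1/\sqrt n)$ in $O(n^{1/4})$ rounds.*

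A procedure that handles the $k$ requests one at a time is also a batch procedure. The corollary therefore bounds its total number of rounds.

The lower bound in Theorem 1 follows from a statement about strongly convex losses.

**Theorem 2 (Strongly convex lower bound).** *Assume (2), $d\ge CM^3L$, and $0<\lambda\le(40M)^{-2}$. Then*
$$\mathcal E_\lambda\ge c\min\{\alpha^2/\lambda,\ \lambda\}.$$
*If also $d\ge CM^3nL/k$, $k\ge L$, and $\lambda\ge\sqrt{k/(nL)}$, then $\mathcal E_\lambda=\Theta(k/(\lambda nL))$. This rate is attained without fresh queries.*

In the last regime, improving on random subsets by more than a constant factor requires $\Omega(1/\sqrt\lambda)$ rounds, the square root of the condition number.

**Two chains in one loss.** Some users in the hard instance hold linear losses, whose directions together form a key. Other users hold a common loss containing a chain of $M$ links. The key exposes the first link, and each link exposes the next. Every accurate model correlates with the direction at the end of the chain.

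The common loss also contains a second chain. Its key differs only in directions held by the deleted users, and each of its links is a small random perturbation of the corresponding first link. The loss takes the maximum of each pair. At a point chosen without knowledge of the perturbation, the second link is dominated with overwhelming probability.

Training therefore sees only the chain matching its own key. After the request, each fresh round can expose one more link of the other chain. With $M-1$ rounds, its end remains unknown. An accurate output is then more correlated with the end that training found, which identifies the completion and contradicts (1).

## 5 Exact Replay with a Deletion Envelope

**Noisy sums.** Consider a learner that releases $y=(y_1,\dots,y_T)$, where
$$y_s=\sum_{i\in Y}g_{i,s}(y_1,\dots,y_{s-1})+\mathcal N(0,I).$$
The query points at step $s$ are fixed functions of earlier releases, and $g_{i,s}$ is computed from user $i$'s answers. Let $g_i=g_i(y)$ concatenate that user's contributions. Assume $\|g_i\|\le\mu$ on every path. The transcript has density $\varphi(y-\sum_{i\in Y}g_i)$, where $\varphi$ is the standard Gaussian density.

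Rejection sampling would give replay if this density, after a deletion, were bounded by a multiple of the original. Shifted Gaussians have unbounded ratios, so we first change the tails.

**Reversing one user.** With small probability, a run picks one user and gives that user's contributions a large negative weight. Set $g_0=0$, $\omega_0=1$, and $\omega_h=n^{-2}$ for $h\in[n]$. For a roster with $j=n-|Y|$ missing users, put $r_Y=17k-j$ and define
$$p_Y(y)=\sum_{h\in Y\cup\{0\}}\omega_h\,\varphi\Big(y-\sum_{i\in Y}g_i+r_Yg_h\Big),\qquad Q_Y=\frac{N^{-j/(8k)}}{1+1/n}\,p_Y. \tag{5}$$
We call $Q_Y$ the *deletion envelope*. Its total mass is at most one and does not depend on the table. For $\mu=\sqrt L/(24k)$, Lemma B.1 shows that
$$Q_{Y\setminus\{i\}}(y)\le Q_Y(y)\quad\text{for every }y. \tag{6}$$

**Algorithm 1. One envelope run and its replay**

1. With probability $1-\int Q_Y$, mark the run inactive and stop.
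2. Draw $h\in Y\cup\{0\}$ with probability proportional to $\omega_h$.
3. Run the noisy learner. If $h\ne0$, multiply user $h$'s contributions by $1-r_Y$.
4. Draw $U$ uniformly from $[0,Q_Y(y)]$. Keep $y$, $U$, and the queries and answers. Discard $h$ and the noise.
5. To delete user $i$, erase that user's entries and compute $Q_{Y\setminus\{i\}}(y)$. Keep the run if $U\le Q_{Y\setminus\{i\}}(y)$. Otherwise erase it and mark it inactive.

The *envelope learner* applies Algorithm 1 to independent runs of noisy gradient descent. The *subset learner* runs stochastic gradient descent on independent random subsets. Each reports the model of its first active run, or zero if none is active.

**Theorem 3 (Replay learners).** *Assume (2). Both learners make at most $N$ queries. On every table, both admit exact replay of any fixed sequence of at most $k$ deletions, without fresh queries or access to deleted answers. Their risks are*
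$$\text{envelope: }\ O\Big(\frac1{\sqrt n}+\frac{k\sqrt d}{n\sqrt L}\Big),\qquad\text{subset: }\ O\Big(\frac1{\sqrt n}+\sqrt{\frac k{nL}}\Big).$$
*For $\lambda$-strongly convex losses with known $\lambda$, the subset learner attains $O((1+k/L)/(\lambda n))$.*

## 6 Conclusion

For black-box smooth convex losses in the regime of (4), certified unlearning has two minimax strategies: keep a model that never saw the deleted users, or retrain. Extra training queries help only through their logarithm, and approximate certification gives the same rate as exact unlearning.

Some cases remain open. For $CM^3L\le d<CM^3nL/k$, our bounds can differ by a factor $O(M^{3/2}\sqrt L)$. We do not determine the round complexity for nonsmooth losses. The hard losses do not have Lipschitz Hessians, so the lower bounds leave room for Newton-type methods under that assumption.

## Proof Guide

| Result | Proof route |
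|---|---|
| Theorem 2, lower bound | Admissible losses: Lemma A.1. Accurate outputs: Lemma A.2. Hidden links: Lemmas A.3 and A.4. Certification: Appendix A.5. |
| Theorem 3 | Nesting and replay: Appendix B.1. Risk: Appendices B.2 and B.3. |
| Theorem 1, Corollary 1, matching rate in Theorem 2 | Appendix C. |

Numerical constants are not optimized.

## A The Two-Chain Lower Bound

We use two sets of standard facts.

**Gaussian bounds.** A standard Gaussian vector in $\mathbb R^\ell$ has norm at most $\sqrt\ell+t$, except with probability $e^{-t^2/2}$. For $\ell\le d$, a $d\times\ell$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values within $\sqrt{\ell/d}+t$ of one, except with probability $2e^{-dt^2/2}$ (Davidson and Szarek, 2001).

**Moreau smoothing.** For a convex $\beta$-Lipschitz function $\psi$, let
$$\psi^\eta(w)=\min_z\{\psi(z)+\|z-w\|^2/(2\eta)\}.$$
This function is convex, $\beta$-Lipschitz, and $1/\eta$-smooth. It satisfies $\psi-\eta\beta^2/2\le\psi^\eta\le\psi$. The minimizing point $\operatorname{prox}_\psi(w)$ is a 1-Lipschitz function of $w$.

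### A.1 Two coupled instances

Fix $0<\lambda\le(40M)^{-2}$ and put
$$\tau=\lceil10^5L\rceil,\qquad m=\Big\lfloor\min\Big\{\frac d{10^5M^3},\frac{12\tau n}k\Big\}\Big\rfloor,\qquad q=\frac\tau m.$$
For large enough $C$, the assumption $d\ge CM^3L$ gives $m\ge12\tau$, so $q\le1/12$. By (3), there is a universal $c_1>0$ with $k\sqrt m/(24n\tau)\ge c_1\alpha$. Set
$$\kappa=\min\{c_1\alpha,16\lambda\},\qquad\rho=\frac\kappa{16\lambda},\qquad p=\frac\kappa{\sqrt m}.$$
Then
$$\rho\le1,\qquad\kappa\le\frac\kappa\rho\le\frac1{100M^2},\qquad pm\le\frac12,\qquad np\tau\le\frac k{24}. \tag{A.1}$$

Draw independent $\mathcal N(0,I/d)$ vectors $x_a,\tilde x_a$ for $a\in[m]$ and $v_j,\xi_j$ for $j\in[M]$. Let $Z$ be the matrix with these columns. Independently, let $J\subseteq[m]$ contain each index independently with probability $q$. Define
$$x_a'=\begin{cases}\tilde x_a,&a\in J,\\x_a,&a\notin J,\end{cases}\qquad v_j'=(1-q)v_j+\sqrt{2q-q^2}\,\xi_j.$$
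Given $J$, exchanging $(x,v)$ with $(x',v')$ preserves their joint law.

Call the draw *regular* if all singular values of $Z$ lie in $[0.9,1.1]$ and $|J|\le2\tau$. Since $(2m+2M)/d\le4\cdot10^{-5}$, the Gaussian and Chernoff bounds make the draw regular with probability at least $0.99$. A regular draw has $|J|\le m/6$.

### A.2 The shared loss

Define the key and the links by
$$u(z)=\frac1{\sqrt m}\sum_{a=1}^m\langle x_a,z\rangle_+,\qquad\ell_1(z)=u(z)-\sqrt M\langle v_1,z\rangle,$$
$$\ell_j(z)=\sqrt M\langle v_{j-1}-v_j,z\rangle\qquad(2\le j\le M).$$
Define $u'$ and $\ell_j'$ from the primed vectors. All these functions are convex and positively homogeneous. With $b_1=1/20$ and $b_j=1/(20M)$ for $j\ge2$, put
$$\psi_j=\max\{0,\ell_j-b_j\},\qquad\bar\psi_j=\max\{0,\ell_j-b_j,\ell_j'-b_j\}.$$
Set $\eta=1/(30M^2)$ and $A=3/20$, and define
$$H=\sum_{j=1}^M\bar\psi_j^{\,\eta},\qquad\widetilde H(y)=t\,\big(H(y/t)+A\big),\quad\text{where }t=\sqrt{1+\|y\|^2}. \tag{A.2}$$
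Any query to $\widetilde H$ examines $H$ at a point inside the unit ball. Both functions are symmetric in the two instances.

**Lemma A.1 (Admissibility).** *On a regular draw, $\widetilde H$ is nonnegative, convex, $91M^2$-smooth, and $2M^2$-Lipschitz. Moreover,*
$$\widetilde H(y)\ge\max\big\{u(y)-\sqrt M\langle v_M,y\rangle,\ u'(y)-\sqrt M\langle v_M',y\rangle\big\}. \tag{A.3}$$

*Proof.* Every subgradient of a link has the form $Z\beta$ with $\|\beta\|^2\le2M$. Each $\bar\psi_j$ is therefore $\sqrt{3M}$-Lipschitz, and smoothing lowers it by at most $1/(20M)$. Let $H_\infty=\sum_j\max\{0,\ell_j,\ell_j'\}$. Since $\sum_jb_j\le1/10$,
$$\max\{0,H_\infty-A\}\le H\le H_\infty. \tag{A.4}$$
Homogeneity gives $\widetilde H\ge H_\infty\ge0$. The sums $\sum_j\ell_j$ and $\sum_j\ell_j'$ telescope, which proves (A.3).

Let $\Pi_j$ project onto the span of the columns of $Z$ used by link $j$ and its primed version. Each column is used by at most two links, so
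$$\sum_j\Pi_j\preceq\frac2{0.81}ZZ^\top\preceq3I.$$
The function $\bar\psi_j^{\,\eta}$ depends only on $\Pi_jz$, so its Hessian is at most $\Pi_j/\eta$ almost everywhere. Hence $H$ is $90M^2$-smooth.

Put $\chi(z)=A+H(z)-\langle\nabla H(z),z\rangle$. Convexity and $H(0)=0$ give $\chi\le A$. By convexity and (A.4),
$$\langle\nabla H(z),z\rangle\le\lim_{s\to\infty}\frac{H((1+s)z)-H(z)}s=H_\infty(z)\le H(z)+A,$$
so $\chi\ge0$. With $z=y/t$ and $\Gamma=I-zz^\top$, differentiation gives
$$\nabla\widetilde H(y)=\nabla H(z)+\chi(z)z,\qquad\nabla^2\widetilde H(y)=\frac{\Gamma\,\nabla^2H(z)\,\Gamma+\chi(z)\Gamma}t.$$
The gradient is locally Lipschitz, and the second identity holds almost everywhere. As $0\preceq\Gamma\preceq I$ and $t\ge1$, this proves convexity and smoothness. Finally, $\|\nabla\widetilde H\|\le M\sqrt{3M}+A\le2M^2$. □

### A.3 Three completions

Assign the $n$ users independent types, independently of $(Z,J)$. Each user's loss in the table $X$ is $\lambda\|w\|^2/2$ plus the following term.

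| Type | Probability | Added term |
|---|---|---|
| chain | $1/2$ | $\kappa\rho\,\widetilde H(w/\rho)$ |
| $a\in[m]$ | $p$ each | $-\langle x_a,w\rangle/2$ |
| null | $1/2-pm$ | $0$ |

Let $D$ be the set of users whose type lies in $J$. The table $X'$ uses the same types, with $x_a'$ in place of $x_a$ in the linear terms. It agrees with $X$ outside $D$.

Let $P^\circ$ be the loss distribution conditioned on the type lying outside $J$. Form $X^\circ$ by replacing the rows in $D$ with independent draws from $P^\circ$. Conditional on $(Z,J,D)$, the table $X^\circ$ has law $(P^\circ)^n$. The accuracy requirement therefore applies to $X^\circ$ with the fixed request $D$.

Let $\Omega$ be the event that the draw is regular and $|D|\le k$. By (A.1), $\mathbb E|D|\le k/24$, so $\Pr(\Omega)\ge0.9$. On $\Omega$, Lemma A.1 and (A.1) show that all three tables consist of admissible $\lambda$-strongly convex losses.

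Call $w$ *aligned* if
$$\|w\|\le20\rho\qquad\text{and}\qquad\min\{\langle v_M,w\rangle,\langle v_M',w\rangle\}\ge\frac\rho{8\sqrt M}.$$

**Lemma A.2 (Accuracy forces alignment).** *On a regular draw, every $w\in W$ that is not aligned has excess risk at least $\kappa\rho/32$ under $P^\circ$.*

*Proof.* Let $\theta=(1-p|J|)^{-1}\in[1,12/11]$ and $u^\circ(y)=m^{-1/2}\sum_{a\notin J}\langle x_a,y\rangle$. Then
$$F_{P^\circ}(w)=\frac\lambda2\|w\|^2+\frac{\theta\kappa\rho}2B(w/\rho),\qquad B=\widetilde H-u^\circ.$$

*A good point.* Let $y^\star$ be the least-norm vector with $\langle x_a,y^\star\rangle=0.6/\sqrt m$ for $a\notin J$, with $\langle v_j,y^\star\rangle=0.6/\sqrt M$ for all $j$, and orthogonal to the other columns of $Z$. Its norm is at most $\sqrt{0.72}/0.9<1$.

At this point $\ell_1\le0$, $\ell_1'\le0.6q\le b_1$, and all other links vanish. Hence $H$ vanishes on the segment from $0$ to $y^\star$. Also $u^\circ(y^\star)=0.6(1-|J|/m)\ge1/2$. Thus $B(y^\star)\le\sqrt2A-1/2\le-1/4$, and
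$$\min_WF_{P^\circ}\le F_{P^\circ}(\rho y^\star)\le\frac{\kappa\rho}{32}-\frac{\theta\kappa\rho}8.$$

*Points that are not aligned.* If $\|w\|>20\rho$, then $B(y)\ge-1.1\|y\|$ gives
$$F_{P^\circ}(w)\ge\kappa\|w\|\Big(\frac{\|w\|}{32\rho}-0.6\Big)\ge0.$$
If the correlation condition fails, then (A.3) and $u^\circ\le\min\{u,u'\}$ give $B(w/\rho)\ge-1/8$. In both cases $F_{P^\circ}(w)\ge-\theta\kappa\rho/16$. Subtracting the bound on the minimum and using $\theta\ge1$ proves the lemma. □

### A.4 Each round exposes at most one link

Let $\mathcal G$ be the event that the matrix $[x_1,\dots,x_m]$ has operator norm at most $1.1$. Define $\mathcal G'$ from the primed vectors. Both events contain $\Omega$.

**Lemma A.3 (A fixed point misses the other link).** *Fix unprimed vectors satisfying $\mathcal G$, a link $j$, and a point $z$ with $\|z\|\le1$. Except with probability $4N^{-10}$,*
$$\ell_j'(z)-b_j<\psi_j(z). \tag{A.5}$$
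*For $j\ge2$, the probability is over $\xi_{j-1},\xi_j$ only.*

*Proof.* Let $\Delta=\ell_j'(z)-(1-q)\ell_j(z)$. If $\Delta<qb_j$, then
$$\ell_j'(z)-b_j<(1-q)(\ell_j(z)-b_j)\le\psi_j(z).$$
We bound the probability that $\Delta\ge qb_j$, using $qd\ge10^5M^3\tau$ and $e^{-\tau/10^4}\le N^{-10}$.

For $j\ge2$, $\Delta$ is a centered Gaussian with variance at most $4qM/d$. Its tail at $qb_j$ is at most $\exp(-qd/(3200M^3))\le N^{-10}$.

For $j=1$, put $\gamma_a=\langle x_a,z\rangle_+/\sqrt m$, so that $\sum_a\gamma_a^2\le1.21/m$. Then
$$\Delta=\sum_a(q-\mathbf 1\{a\in J\})\gamma_a+\frac1{\sqrt m}\sum_{a\in J}\langle\tilde x_a,z\rangle_+-\sqrt{(2q-q^2)M}\,\langle\xi_1,z\rangle.$$
We show that each of the three terms is below $q/60$.

1. For $s\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
$$\mathbb E\exp\{s(q-\mathbf 1\{a\in J\})\gamma_a\}\le\exp(s^2q\gamma_a^2/2).$$
The first term therefore reaches $q/60$ with probability at most $e^{-\tau/8712}$.
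2. Except with probability $e^{-\tau/3}$, we have $|J|\le2\tau$. Given this, the vector $(\langle\tilde x_a,z\rangle)_{a\in J}$ has norm at most $2\sqrt{2\tau/d}$, except with probability $e^{-\tau}$. Cauchy–Schwarz then bounds the second term by $4q\sqrt{m/d}<q/60$.
3. The third term is a centered Gaussian with variance at most $2qM/d$. It reaches $q/60$ with probability at most $\exp(-qd/(14400M))$.

Each of the four exceptional probabilities is at most $N^{-10}$. □

Let $E$ be the set of aligned $w$ with $\langle v_M',w\rangle\ge\langle v_M,w\rangle$. Let $E'$ be the set of aligned $w$ with the reverse weak inequality. Every aligned point lies in $E\cup E'$.

**Lemma A.4 (The output identifies the completion).** *For every procedure with the stated query and round budgets, certified or not,*
$$\Pr\{\Omega,\ \hat w(X,D)\in E\}\le\frac1{100N},\qquad\Pr\{\Omega,\ \hat w(X',D)\in E'\}\le\frac1{100N}.$$

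*Proof.* Extend the procedure arbitrarily, within its budgets, to requests and answer histories outside its domain. We prove the first bound with $\mathcal G$ in place of $\Omega$. Exchanging the two instances preserves the joint law, fixes $H$ and $D$, and maps $(X,E,\mathcal G)$ to $(X',E',\mathcal G')$. The second bound follows.

*An auxiliary execution.* Call training stage $0$, and call fresh round $r$ stage $r$. Run the procedure on $X$ with one change. During stage $r$, answer queries to chain users using
$$H^{(r)}=\sum_{j\le r}\bar\psi_j^{\,\eta}+\sum_{j>r}\psi_j^\eta$$
in place of $H$ in (A.2).

Condition on the unprimed vectors $(x,v)$, the user types, and the procedure's randomness. All stage-0 queries are then fixed, including adaptive ones. The request and the deleted losses are functions of $J$, because no chain user is deleted. By induction, queries in stage $r\ge1$ depend only on $J,\tilde x,\xi_1,\dots,\xi_{r-1}$. The output depends only on $J,\tilde x,\xi_1,\dots,\xi_R$.

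*Agreement with the real execution.* Consider a stage-$r$ query at $w$ and a link $j>r$. Put
$$z_0=\frac{w/\rho}{\sqrt{1+\|w/\rho\|^2}},\qquad z=\operatorname{prox}_{\psi_j}(z_0).$$
Zero minimizes $\psi_j$, so $\operatorname{prox}_{\psi_j}(0)=0$ and $\|z\|\le\|z_0\|<1$. For $r=0$, the point $z$ is fixed. For $r\ge1$, it is independent of $\xi_{j-1},\xi_j$, since $j-1\ge r$. In both cases Lemma A.3 applies.

There are at most $NM^2\le N^3$ query–link pairs. On $\mathcal G$, inequality (A.5) therefore holds for all of them, except with probability $4N^{-7}$.

Suppose (A.5) holds for one such pair. By continuity, it also holds at $\tilde z=\operatorname{prox}_{\psi_j}(\tilde z_0)$ for all $\tilde z_0$ near $z_0$. Then $\bar\psi_j(\tilde z)=\psi_j(\tilde z)$, and
$$\psi_j^\eta(\tilde z_0)\le\bar\psi_j^{\,\eta}(\tilde z_0)\le\bar\psi_j(\tilde z)+\frac{\|\tilde z-\tilde z_0\|^2}{2\eta}=\psi_j^\eta(\tilde z_0).$$
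So if (A.5) holds for all pairs, every auxiliary answer equals the true answer, even as a germ. Induction over the queries shows that the two executions coincide.

*The last direction.* The auxiliary output $w$ is independent of $\xi_M$, since $M=R+1$. Membership in $E$ requires $\|w\|\le20\rho$ and
$$\sqrt{2q-q^2}\,\langle\xi_M,w\rangle\ge q\langle v_M,w\rangle\ge\frac{q\rho}{8\sqrt M}.$$
This has probability at most $\exp(-qd/(102400M))\le N^{-10}$. The total is at most $5N^{-7}\le1/(100N)$, since $N\ge8$. □

### A.5 Applying certification

*Proof of the lower bound in Theorem 2.* Condition on the vectors, the request, and the three tables. The sets $E,E'$ are then fixed. On $\Omega$, apply (1) to $(X^\circ,X)$ with event $E$, and to $(X^\circ,X')$ with event $E'$. Averaging and using Lemma A.4 gives
$$\Pr\{\Omega,\ \hat w(X^\circ,D)\text{ is aligned}\}\le2\Big(\frac{e^\varepsilon}{100N}+\delta\Big)\le0.52.$$
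With probability at least $0.38$, therefore, $\Omega$ holds and this output is not aligned. By Lemma A.2, some realization of $(Z,J,D)$ in $\Omega$ has conditional expected excess risk at least
$$\frac{0.38\,\kappa\rho}{32}\ge\frac{\kappa\rho}{100}=\frac{\kappa^2}{1600\lambda}\ge c\min\{\alpha^2/\lambda,\lambda\}.$$
For this realization, $D$ is a fixed request and $X^\circ\sim(P^\circ)^n$. □

**Remark (Random round counts).** Suppose the procedure uses at most $\bar R$ rounds in expectation on every table and request. Put $R=\lceil100e^\varepsilon\bar R\rceil$, and assume the hypotheses of Theorem 2 for this $R$. Truncation after $R$ rounds changes each probability in Lemma A.4 by at most $e^{-\varepsilon}/100$. The constant $0.38$ becomes $0.36$, and the same lower bound follows.

## B Replay Learners

### B.1 Nesting and exactness

Each Gaussian term in (5) is the density of a sequential process and integrates to one. Hence
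$$\int Q_Y=N^{-j/(8k)}\,\frac{1+|Y|/n^2}{1+1/n}\in\big[\tfrac12N^{-1/8},\,1\big]. \tag{B.1}$$

**Lemma B.1 (Nested envelopes).** *If $\mu\le\sqrt L/(24k)$, $i\in Y$, and $|Y|>n-k$, then (6) holds.*

*Proof.* Fix $y$. Write $r=r_Y\in[16k,17k]$, $z=y-\sum_{l\in Y}g_l$, and $\varphi_h=\varphi(z+rg_h)$. In $p_{Y\setminus\{i\}}$, term $h$ has argument
$$z+g_i+(r-1)g_h=\frac1r(z+rg_i)+\Big(1-\frac1r\Big)(z+rg_h).$$
For $s\in[0,1]$, the Gaussian density satisfies
$$\varphi(sa+(1-s)b)=\varphi(a)^s\varphi(b)^{1-s}e^{s(1-s)\|a-b\|^2/2}.$$
Here $s=1/r$ and $\|a-b\|\le2r\mu$. Therefore
$$p_{Y\setminus\{i\}}\le e^{2r\mu^2}\varphi_i^{1/r}\sum_{h\in Y\cup\{0\}}\omega_h\varphi_h^{1-1/r}.$$
We have $\varphi_i\le n^2p_Y$. Hölder's inequality bounds the sum by $(1+1/n)^{1/r}p_Y^{1-1/r}$. Since $n^2+n\le N$,
$$\log\frac{p_{Y\setminus\{i\}}}{p_Y}\le2r\mu^2+\frac{\log(n^2+n)}r\le\frac{34L}{576k}+\frac L{16k}\le\frac L{8k}.$$
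The additional factor $N^{-1/(8k)}$ in $Q_{Y\setminus\{i\}}$ cancels this growth. □

**Lemma B.2 (Exact replay).** *Under the assumptions of Lemma B.1, step 5 of Algorithm 1 turns a run for $Y$ into a run for $Y\setminus\{i\}$.*

*Proof.* Restricted to the active event, the law of $(y,U)$ is Lebesgue measure on $\{0\le U\le Q_Y(y)\}$. By (6), this region contains the corresponding region for $Y\setminus\{i\}$. Step 5 restricts the measure to the smaller region and sends all other mass to the inactive state. This is the law generated for $Y\setminus\{i\}$.

Given $y$, the queries and answers of retained users are the same in both runs. Those answers determine every contribution needed to evaluate $Q_{Y\setminus\{i\}}(y)$. □

Applying this map separately to independent runs preserves their independence. It therefore reproduces the whole state, including the first active model.

### B.2 Risk of the envelope learner

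Take $\mu=\sqrt L/(24k)$ and $\gamma=(3n+d/\mu^2)^{-1/2}\le1$. The base learner starts at $w_1=0$, takes $n$ steps
$$g_{i,s}=\frac\mu{\sqrt n}\nabla f_i(w_s),\qquad w_{s+1}=\operatorname{Proj}_W\Big(w_s-\frac{\gamma\,y_s}{\mu\sqrt n}\Big),$$
and outputs $\bar w=n^{-1}\sum_{s=1}^nw_s$. Its contributions satisfy $\|g_i\|\le\mu$.

Its risk follows from the stability argument of Hardt et al. (2016), as used by Bassily et al. (2019). Let $\widehat F$ be the average loss over $Y$, and let $w^\star$ minimize $F_P$ on $W$. The step direction has conditional mean $(|Y|/n)\nabla\widehat F(w_s)$ and second moment at most $1+d/(\mu^2n)$. Telescoping $\|w_s-w^\star\|^2$ and using $|Y|\ge n/2$ gives
$$\mathbb E[\widehat F(\bar w)-\widehat F(w^\star)]\le\frac1{\gamma n}+\gamma\Big(1+\frac d{\mu^2n}\Big).$$

Now replace one user's loss and keep the noise fixed. Projected gradient steps of size at most one are nonexpansive for convex 1-smooth functions. Each step thus increases the distance between the two runs by at most $2\gamma/n$, and the outputs differ by at most $2\gamma$. Exchanging that user with an independent sample gives $\mathbb E[F_P(\bar w)-\widehat F(\bar w)]\le2\gamma$. The excess risk is at most
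$$\frac{2\sqrt{3n+d/\mu^2}}n=O\Big(\frac1{\sqrt n}+\frac{k\sqrt d}{n\sqrt L}\Big).$$

Use $\lfloor N/n^2\rfloor\ge N^{1/3}/2$ independent runs, for at most $N$ queries in total. By Lemma B.2, it suffices to analyze the learner run directly on $Y$, where activation is independent of the table. By (B.1), all runs are inactive with probability at most $\exp(-N^{5/24}/4)=O(1/\sqrt n)$. The first active run has $h\ne0$ with probability at most $1/n$. Excess risk never exceeds two, so these events add $O(1/\sqrt n)$.

### B.3 The subset learner

Put $\pi=\min\{1/2,L/(6k)\}$ and use $\lfloor N/n\rfloor$ independent runs. Each draws a subset of $[n]$, including every user independently with probability $\pi$. If the subset lies in $Y$, the run is active. It stores the subset and performs one pass of projected stochastic gradient descent over it, in index order. Otherwise the run stores nothing. To delete user $i$, erase every run whose subset contains $i$. This is exact replay on each realization of the subsets.

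A run is active with probability at least $(1-\pi)^k\ge e^{-2\pi k}\ge N^{-1/3}$. All runs are therefore inactive with probability at most $\exp(-N^{1/3}/2)\le e^{-n/2}$. The first active subset has size $T\sim\operatorname{Bin}(|Y|,\pi)$, independently of the table, and
$$\mathbb E\frac1{T+1}\le\frac1{(|Y|+1)\pi}\le\frac2{n\pi}.$$

With $T$ independent samples and gradients bounded by one on $W$, averaged projected stochastic gradient descent has risk $O(1/\sqrt{T+1})$ (Nemirovski and Yudin, 1983). With suitable steps and weights, its risk on $\lambda$-strongly convex objectives is $O(1/(\lambda(T+1)))$ (Lacoste-Julien et al., 2012). Taking expectations gives $O(1/\sqrt{n\pi})$ and $O(1/(\lambda n\pi))$, respectively. This completes the proof of Theorem 3. □

## C Assembly of the Cost Law

*Proof of Theorem 1.* Theorem 3 gives the first two upper branches. The third is trivial for $R=0$.

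For $R\ge1$, we use the accelerated method of Lan (2012). On a convex 1-smooth objective over $W$, with unbiased gradient estimates of variance at most $\sigma^2$, it has expected error $O(T^{-2}+\sigma/\sqrt T)$ after $T$ steps. Ignore the log, put $Y=[n]\setminus D$, and take $T=\min\{R,|Y|\}$ steps on disjoint batches of $\lfloor|Y|/T\rfloor$ retained users. Then $\sigma^2\le4T/n$, so the risk is $O(M^{-2}+n^{-1/2})$. The output does not depend on the deleted losses.

For the lower bound, $\mathcal E\ge\mathcal E_\lambda$. Apply Theorem 2 with $\lambda=\min\{\alpha,(40M)^{-2}\}$. Since $\alpha^2/\lambda\ge\lambda$, this gives $\mathcal E\ge c\min\{\alpha,M^{-2}\}$.

The sampling term is the usual two-point bound. Take $f(w)=-\zeta w_1$, where $\zeta\in\{-1,1\}$ has mean $\pm\beta$ and $\beta=1/(4\sqrt n)$. Pinsker's inequality puts the two table laws within total variation $1/2$. The two risks therefore sum to at least $\beta$, even with full access to the table. The larger of our two lower bounds is at least half their sum.

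If $d\ge M^3nL/k$, then $\alpha=\sqrt{k/(nL)}$, which proves (4). For $R=0$, corresponding terms in the two bounds differ by at most $\sqrt L$. □

*Proof of the matching rate in Theorem 2.* The additional assumptions give $\alpha=\sqrt{k/(nL)}\le\lambda$, so the lower bound is $ck/(\lambda nL)$. As $k\ge L$, the subset learner attains this rate. □

*Proof of Corollary 1.* We may assume $M\le n^{1/4}$. If $k\ge L$, then $d\ge Cn^{7/4}\ge CM^3nL/k$, so (4) gives
$$c\min\Big\{\sqrt{\frac k{nL}},\ \frac1{M^2}\Big\}\le\frac K{\sqrt n}.$$
Choose $C_K=\max\{1,4K^2/c^2\}$. Then $c\sqrt{k/(nL)}\ge2K/\sqrt n$, so the minimum must be $M^{-2}$. Hence $M\ge\sqrt{c/K}\,n^{1/4}$. The retraining procedure above attains risk $O(1/\sqrt n)$ with $R=\lceil n^{1/4}\rceil$. □
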